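\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\netinf}{\textsc{NetInf}}
\newcommand{\multitree}{\textsc{MultiTree}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How Many Trees Should Explain a Cascade?\\
\large Tight Bounds on a Two-Layer Network and a Failure on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade records when the nodes of a hidden network were infected, and many propagation trees are consistent with it. \netinf{} scores a network by its best tree. \multitree{} sums over all trees, and has been observed to need fewer cascades. In this article, we prove that the sum can bring both a large gain and a total loss.

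We interpolate between the two methods by keeping the $\ell$ best explanations of each infection. On a two-layer network, where one node has $d\le\log N$ parents among $N$ independently infected candidates and $d$ is large, the greedy algorithm needs $\Theta(d^3\log N/\ell)$ cascades to find half of the parents, for every $\ell\le d$. The lower bound holds for greedy selection with any score of the $\ell$ best trees. Summing over all trees saves a factor of order $d$ on this network. However, adding $d$ nodes that are always infected first reduces the accuracy of \multitree{} to zero, while \netinf{} still succeeds.

A similar failure occurs on large Erd\H{o}s--R\'enyi networks with exponential delays and large constant mean degree $d$. If the weight of the external source lies between $\exp(-e^{\sqrt d})$ and $1$, the expected accuracy of \multitree{} is $O(d^{-1/2})$. This holds for every edge budget and any number $M\ge d$ of cascades, even with exact optimization.
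\end{abstract}

\section{Introduction}

When news or a disease spreads through a population, the times of infection are much easier to record than the contacts that caused them. Network inference tries to recover the contacts from the times. Its basic difficulty is that an infection usually has several plausible causes, so a cascade can be explained by many propagation trees.

Two submodular methods treat this ambiguity in opposite ways. \netinf{} \citep{netinf} keeps the most likely tree. The algorithm of \citet{multitree}, now known as \multitree{}, adds up all trees. Both select edges greedily, and both reach a fraction $1-1/e$ of the optimum of their own objective. The case for the sum is therefore statistical, and it was made by experiment. With few cascades, \multitree{} matched the precision of \netinf{} at low recall and went on to higher recall. With many cascades, its authors expected the choice of method to matter little. This leaves two questions. How many cascades can the additional trees save? And can the approximation guarantee be strengthened to a guarantee on the edges recovered?

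\xhdr{Our approach and results} We study the objective $F_\ell$ that keeps the $\ell$ best explanations of each infection, so that $F_1$ is \netinf{} and $F_\infty$ is \multitree{}. We first construct a two-layer network in which a target has $d$ parents among $N$ independently infected candidates, with $d$ large and at most $\log N$. There are also $b\ge1$ \emph{broadcasters}, which are infected at the start of every cascade and infect nobody. Delays are exponential or power-law. With $M$ cascades, each of the following holds with high probability.
\begin{itemize}
\item Greedy selection with any score of the $\ell$ best trees has $O(\ell M/(d^2\log N))$ parents among its first $\sqrt N$ picks (Theorem~\ref{thm:lower}).
\item For $b=1$, greedy selection with $F_\ell$ matches this bound until the parents run out, provided that $M$ exceeds a constant times $d^2\log N$ and the weight $\eps$ of the external source is small (Theorem~\ref{thm:upper}). Hence \netinf{} needs order $d^3\log N$ cascades and \multitree{} needs order $d^2\log N$.
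\item For $b\ge d$ and a budget of $d$ edges, \multitree{} finds no parent, whatever $M$ and $\eps$ are (Theorem~\ref{thm:zero}). An intermediate $\ell$ can then succeed where both existing methods fail.
\end{itemize}
We then show that broadcasters need not be planted. In a sparse Erd\H{o}s--R\'enyi network, the nodes of unusually high degree play their role. For large constant mean degree $d$, exponential delays, $M\ge d$ and $\exp(-e^{\sqrt d})\le\eps\le1$, the expected accuracy of \multitree{} is $O(d^{-1/2})$ as the network grows (Theorem~\ref{thm:er}). Both failures also affect the exact maximizer, so a better approximation ratio would not remove them.

\xhdr{Related work} Limits on the approximation ratio are known for maximum coverage \citep{feige} and for concave coverage objectives \citep{bff}. They do not concern the edges recovered. Recovery guarantees are known for other estimators. \citet{ns} prove that $O(d^2\log N)$ infections of a node suffice for maximum likelihood in a discrete-time model with correlation decay. \citet{abrahao} recover undirected networks of maximum degree $\Delta$ from $\mathrm{poly}(\Delta)\log N$ complete cascades with exponential delays. \citet{daneshmand} prove that $O(d^3\log N)$ cascades suffice for an $\ell_1$-regularized likelihood, under an incoherence condition that limits co-occurrence with non-parents. Our two-layer network is modeled on that of \citet{ph}, who prove an $\Omega(d\log N)$ lower bound for all estimators. Maximizing and summing over hidden assignments have also been compared in clustering \citep{kmn}. To our knowledge, no earlier result separates \netinf{} from \multitree{} in sample complexity, or relates the number of cascades to the number of trees.

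Several of our tools are borrowed. We use a standard second-moment change of measure, and a leave-one-out run of the algorithm, as in the analysis of gradient methods by \citet{ma}. The new step is to notice that the run without a node determines which of its infection times the score can still see, and that these are few. The recursion in Lemma~\ref{lem:early} is in the spirit of greedy mixture estimation \citep{lb}. We bound spreading times by sums of exponential variables as in \citet{janson}. That hubs are infected early is well known \citep{barthelemy}.

Section~\ref{sec:form} defines the model and the objectives. Section~\ref{sec:two} analyzes the two-layer network, Section~\ref{sec:er} treats random networks, and Section~\ref{sec:conc} discusses what remains open.

\section{Problem formulation}\label{sec:form}

In this section, we recall the model of \citet{netinf} and place the two methods in one family.

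\xhdr{Data} We observe $M$ independent cascades on a directed network $G^*$. An infected node transmits along each outgoing edge independently with probability $\beta$, after an independent delay with density $f$. A node is infected by the first transmission to reach it. Cascade $c$ reveals only the infection times $t^c_u\in[0,\infty]$.

\xhdr{Pairwise transmission likelihood} We use the exponential density $f(\tau)=e^{-\tau}$ on $\tau>0$ and the power-law density $f(\tau)=\tau^{-2}$ on $\tau\ge1$. Both are zero elsewhere, including at $-\infty$.

\xhdr{Objectives} Let $S$ be a proposed set of parents of a node $v$. If $v$ is infected in cascade $c$, its possible explanations have weights
\[
\eps\quad\text{and}\quad f(t^c_v-t^c_u),\ u\in S,
\]
where $\eps>0$ accounts for an external source. A tree chooses one explanation for each infected node, and its weight is the product of the chosen weights. Let $T_c(S)$ be the sum of the $\ell$ largest entries of this list, or of all entries if there are fewer. We define
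\[
F^v_\ell(S)=\sum_{c:\,t^c_v<\infty}\log\frac{T_c(S)}{\eps},\qquad F_\ell(G)=\sum_vF^v_\ell(S_v),
\]
where $S_v$ is the set of parents of $v$ in $G$. Then $F_1$ is the objective of \netinf{} and $F_\infty$ is that of \multitree{}.

Let $\theta_c(S)$ be the $\ell$-th largest entry, or $0$ if there is none. A new entry $w$ gains
\begin{equation}\label{eq:gain}
\log\left(1+\frac{(w-\theta_c(S))_+}{T_c(S)}\right).
\end{equation}
Both $\theta_c$ and $T_c$ grow with $S$. So every $F_\ell$ is monotone and submodular, and the greedy algorithm reaches a fraction $1-1/e$ of its maximum under an edge budget \citep{nwf}.

\xhdr{Network inference problem} The greedy algorithm repeatedly adds the edge that gives the largest score, up to a budget of $k$ edges. Ties are broken by a fixed order. The edges it adds into $v$ are an initial segment of the greedy run on $F^v_\ell$ alone. As in \citet{multitree}, the \emph{accuracy} of an output $\hat G$ is $2|\hat G\cap G^*|/(|\hat G|+|G^*|)$.

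\section{Trees versus cascades}\label{sec:two}

We now construct a network on which the number of trees and the number of cascades can be traded for each other.

\xhdr{The two-layer network} The nodes are a target $v$, a set $U$ of $N$ candidates, and $b\ge1$ broadcasters. The only edges lead to $v$ from a uniformly random set $S^*\subset U$ of $d$ \emph{parents}. In each cascade, the external source infects every broadcaster at time $0$. It infects the candidates at independent times $X_u$ with law $\mu$: the time is $0$ with probability $1/32$, uniform on $(0,1)$ with probability $1/32$, and $\infty$ otherwise. We set $\beta=1/(10d)$, allow either density $f$, and write $Y$ for the infection time of $v$.

Algorithms choose among the edges into $v$, so we speak of picking nodes. For the power law this is no restriction, since no other edge ever has positive weight.

Throughout the section, $d_0\le d\le\log N$ for a large absolute constant $d_0$, and
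\[
\lambda=\frac{M}{d^2\log N}.
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in the other parameters.

\xhdr{Basic estimates} For $f(y)>0$, let $z_y(x)=f(y-x)/f(y)$ for $x\in[0,1)\cup\{\infty\}$. Where it is positive, it equals $e^x$ or $y^2/(y-x)^2$. Both densities have the following properties.
\begin{itemize}
\item[(Z1)] $z_y$ is positive on an interval starting at $0$ and zero elsewhere. On this interval it increases from $z_y(0)=1$, is at most $4$, and has slope at most $8$.
\item[(Z2)] For $y\in[2,3]$, the interval is $[0,1)$, the slope is at least $2/3$, and $f(y)\ge1/21$. Moreover, $\int_2^3f\ge1/12$.
\end{itemize}
Let $\Phi$ be the distribution function of $f$. Given the candidates' times, $Y$ has density
\begin{equation}\label{eq:density}
\beta f(y)\sum_{u\in S^*}z_y(X_u)\prod_{u'\in S^*\setminus\{u\}}\bigl(1-\beta\Phi(y-X_{u'})\bigr)
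\end{equation}
at finite $y$, and each product lies in $[0.9,1]$. Let $A$ be the number of parents with time $0$. Let $\E_0$ denote expectation when $Y$ is instead drawn from $f$, independently of the candidates' times. For any function $\varphi\ge0$ of one cascade, Eq.~\eqref{eq:density} gives
\begin{equation}\label{eq:compare}
\frac{1}{12d}\,\E_0[A\varphi]\ \le\ \E[\varphi;\,Y<\infty]\ \le\ \E_0[\varphi].
\end{equation}
If $B$ is binomial with parameters $m$ and $1/32$, then $\E\prod_{i=1}^j(B+i)^{-1}\le32^j\prod_{i=1}^j(m+i)^{-1}$. Hence
\begin{equation}\label{eq:binomial}
\E(1+B)^{-j}\lesssim(1+m)^{-j}\qquad(j\le4).
\end{equation}

Given all other observations, the times of a non-parent candidate still have law $\mu$. Those of a parent are slightly tilted.

\begin{lemma}\label{lem:tilt}
Condition on $S^*$ and on all observations except the times of one parent $u$. Then the times $X^c_u$ are independent, with densities $L_c$ with respect to $\mu$. If $Y_c=\infty$, then $|L_c-1|\le2\beta$. If $Y_c<\infty$, then $|L_c-1|\le320/(1+A_c)$, and $L_c\ge1+1/(20d)$ wherever $z_{Y_c}>0$.
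\end{lemma}
\begin{proof}
Independence is inherited from the cascades. If $Y=\infty$, then $L(x)=(1-\beta\one[x<\infty])/(1-\beta/16)$, which gives the first bound. If $Y=y<\infty$, let
\[
\sigma=\sum_{u'\in S^*\setminus\{u\}}\frac{z_y(X_{u'})}{1-\beta\Phi(y-X_{u'})}.
\]
By Eq.~\eqref{eq:density}, $L(x)$ is proportional to $z_y(x)+\sigma(1-\beta\Phi(y-x))$. Writing bars for averages over $\mu$,
\[
L(x)-1=\frac{z_y(x)-\bar z-\beta\sigma\,(\Phi(y-x)-\bar\Phi)}{\bar z+\sigma(1-\beta\bar\Phi)}.
\]
We have $1/32\le\bar z\le1/4$ and $(A-1)_+\le\sigma\le4.5d$. So the denominator lies between $(1+A)/64$ and $5d$. The numerator is at most $5$ in absolute value, and it is at least $1-0.25-0.45>1/4$ where $z_y>0$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\psi$ be a real function and let $X_1,\dots,X_s$ be independent with law $\mu$, where $s\ge2\ell$. Let $\theta$ be the $\ell$-th largest of the $\psi(X_i)$, and let $q=\mu\{\psi>\theta\}$. Then $\E e^{sq/(4\ell)}\le2$.
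\end{lemma}
\begin{proof}
Represent $\psi(X_i)$ as a nonincreasing function of a uniform variable. Then $q$ is at most the $\ell$-th smallest of $s$ uniform variables. That order statistic has the law of $1-\exp(-\sum_{i=0}^{\ell-1}E_i/(s-i))$, with independent standard exponentials $E_i$. This is at most $(2/s)\sum_iE_i$, so the expectation is at most $(1-1/(2\ell))^{-\ell}\le2$.
\end{proof}

\xhdr{A lower bound for every score of $\ell$ trees} Fix any real function $\psi(x,y)$, used to rank explanations. An \emph{$\ell$-tree score} assigns to a set $S$ a value that depends only on $Y_1,\dots,Y_M$ and, for each $c$ with $Y_c<\infty$, on the $\ell$ largest of the numbers $\psi(t^c_u,Y_c)$, $u\in S$. The score is fixed before the network and the data are drawn. It need not be additive, monotone or submodular. The class contains $F_\ell$ for every $\eps$ and for every assumed transmission likelihood, correct or not.

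We first bound what can be learned about a parent when only some of its times are visible. Let $u$ be a uniformly random parent. Let $\mathcal F$ consist of $S^*$, $u$ and all observations except the times of $u$. Given sets $W_c$ determined by $\mathcal F$, the \emph{censored times} of $u$ report $X^c_u$ if it lies in $W_c$, and a blank otherwise. Put
\[
\chi=\sum_c2\mu(W_c)\sup_x|L_c(x)-1|^2.
\]

\begin{lemma}\label{lem:censor}
Let $\hat S$ be a set of at most $\sqrt N$ nodes, determined by the observations and $S^*\setminus\{u\}$. Let $E$ be an event that is determined by $\mathcal F$ and the censored times, and that implies $u\in\hat S$. Then $\Prob(E,\ \chi\le\frac14\log N)\le2N^{-1/8}$.
\end{lemma}
\begin{proof}
Let $\Q$ be the law obtained by redrawing the times of $u$ from $\mu$ and changing nothing else. Under $\Q$, given the observations and $S^*\setminus\{u\}$, the node $u$ is uniform among $N-d+1$ candidates. So $\Q(E)\le2N^{-1/2}$.

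Condition on $\mathcal F$, and let $q=\mu(W_c)$ and $\delta=\sup|L_c-1|$. The $\chi^2$-divergence of the $c$-th censored time under $\Prob$ from its law under $\Q$ is
\[
\int_{W_c}(L_c-1)^2d\mu+\frac{1}{1-q}\Bigl(\int_{W_c}(L_c-1)\,d\mu\Bigr)^2\le2q\delta^2.
\]
Here the second term is absent if $q=1$, and we used $|\int_{W_c}(L_c-1)d\mu|\le\delta\min(q,1-q)$. By independence, the likelihood ratio of all censored times has second moment at most $e^\chi$ under $\Q$. Since $\mathcal F$ has the same law under $\Prob$ and $\Q$, the Cauchy--Schwarz inequality bounds the probability in question by $(N^{1/4}\Q(E))^{1/2}$.
\end{proof}

Without censoring, this gives a routine information bound, which we need in order to dispose of small $M$.

\begin{lemma}\label{lem:small}
There is an absolute constant $\lambda_0>0$ such that, if $\lambda\le\lambda_0$, any given method that outputs at most $\sqrt N$ nodes w.h.p.\ outputs no parent.
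\end{lemma}
\begin{proof}
Let each $W_c$ be the whole space. By Lemma~\ref{lem:tilt}, for every parent,
\[
\chi\lesssim M\beta^2+\sum_{c:\,Y_c<\infty}(1+A_c)^{-2}.
\]
By Eqs.~\eqref{eq:compare} and~\eqref{eq:binomial}, the right side has mean and variance $O(\lambda\log N)$. For small $\lambda_0$, Chebyshev's inequality shows that w.h.p.\ $\chi\le\frac14\log N$ for all parents at once. By Lemma~\ref{lem:censor}, some parent is output with probability at most $2dN^{-1/8}+o(1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. On the two-layer network, the greedy algorithm for any $\ell$-tree score w.h.p.\ has at most $K\ell\lambda$ parents among its first $\sqrt N$ picks. Moreover, if $K\ell\lambda\le d$, then w.h.p.\ $S^*$ is not the unique maximizer of the score among the $d$-subsets of $U$.
\end{theorem}
\begin{proof}
For $\lambda\le\lambda_0$, both claims follow from Lemma~\ref{lem:small}. Assume $\lambda>\lambda_0$, and let $K_1\ge2/\lambda_0$ be a large constant.

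\emph{Few times are visible.} Fix an integer $s$ with $K_1\ell\lambda\le s\le d$, so that $s\ge2\ell$. For a set $S$ of $s$ candidates, let $W_c(S)$ be the set of $x$ for which $\psi(x,Y_c)$ exceeds the $\ell$-th largest of the values $\psi(X^c_w,Y_c)$, $w\in S$. If $Y_c=\infty$, let $W_c(S)$ be empty. We claim that w.h.p., for every such $S$,
\begin{equation}\label{eq:uniform}
\sum_c2\mu(W_c(S))\Bigl(\frac{320}{1+A_c}\Bigr)^2\le\frac14\log N.
\end{equation}
Apply Eq.~\eqref{eq:compare} to $\varphi=e^{s\mu(W_c(S))/(4\ell)}-1$. With Lemma~\ref{lem:order}, this gives $\E e^{s\mu(W_c(S))/(4\ell)}\le2$. So
\[
\Prob\Bigl(\sum_c\mu(W_c(S))>8M\ell/s\Bigr)\le2^Me^{-2M}\le e^{-M}.
\]
There are at most $N^d$ sets, and $M\ge\lambda_0d^2\log N\ge2d\log N$. Hence w.h.p.\ no set exceeds this bound. The cascades with $A_c\ge d/64$ then contribute $O(M\ell/(sd^2))=O(\log N/K_1)$ to Eq.~\eqref{eq:uniform}.

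Each remaining cascade contributes $O(1)$. By a Chernoff bound, their number has mean at most $Me^{-d/256}\lesssim M/d^3\le\log N/K_1$. By Chebyshev's inequality, it is $O(\log N/K_1)$ w.h.p. Taking $K_1$ large proves the claim.

\emph{The greedy algorithm.} Take $s=\lceil K_1\ell\lambda\rceil\le2K_1\ell\lambda$. If $s>d$, there is nothing to prove. Otherwise, run the algorithm to the end with the parent $u$ deleted. Let $S$ consist of the first $s$ candidates that it picks. This run is determined by $\mathcal F$, so we may censor with $W_c=W_c(S)$.

Let $E$ be the event that, at some step $j\le\sqrt N$ of this run, all of $S$ has already been picked and the greedy rule would prefer $u$ to the $j$-th pick. If $X^c_u\notin W_c$, adding $u$ to a superset of $S$ leaves unchanged what the score sees of cascade $c$. So $E$ is determined by $\mathcal F$ and the censored times.

The actual run agrees with the run without $u$ until it picks $u$. Therefore $E$ implies that $u$ is among the first $\sqrt N$ actual picks. Conversely, $E$ holds whenever $u$ is among these picks and comes after $s$ other candidates. By Eq.~\eqref{eq:uniform} and Lemmas~\ref{lem:tilt} and~\ref{lem:censor}, this happens to some parent with probability at most $2dN^{-1/8}+o(1)$. So w.h.p.\ at most $s$ parents are picked.

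\emph{The maximizer.} For $K\ge2K_1$, we may take $s=d-1$ and $S=S^*\setminus\{u\}$. Let $E$ be the event that $u$ is the unique best candidate to add to $S$. It is determined by $\mathcal F$ and the times censored by $W_c(S)$, and it holds if $S^*$ is the unique maximizer. By Eq.~\eqref{eq:uniform} and Lemma~\ref{lem:censor}, its probability is $o(1)$.
\end{proof}

\xhdr{The cost of additional trees} A broadcaster is never the most likely of the available explanations, except for ties, but it is always available. An objective that keeps many explanations rewards this repeatedly.

\begin{lemma}\label{lem:broad}
There are absolute constants $K$ and $\eps_0\in(0,1/21]$ such that, for $M\ge K\log N$ and each $\eps>0$, the following hold w.h.p.
\begin{itemize}
\item[(a)] The first $\min(b,d,\ell-1)$ greedy picks for $F_\ell$ are broadcasters.
\item[(b)] If $b\ge d$, every maximizer of $F_\infty$ with budget $d$ consists of broadcasters.
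\item[(c)] If $\eps\le\eps_0$, the first greedy pick for $F_1$ is a broadcaster.
\end{itemize}
\end{lemma}
\begin{proof}
For a candidate $u$, let $I_u=\one[z_Y(X_u)>0]$. Given $Y=y<\infty$, its mean is at most $1/16$ for a non-parent. By Eq.~\eqref{eq:density}, it is at most $(1/d+1/16)/0.9\le1/7$ for a parent.

Let $a$ be increasing and concave on $[0,1]$, with $a(0)=0<a(1)$. By (Z2) and Eq.~\eqref{eq:compare}, $\E[a(f(Y));Y<\infty]\gtrsim a(1)$. The terms of
\begin{equation}\label{eq:drift}
\sum_{c:\,Y_c<\infty}a(f(Y_c))\,(1-4I^c_u)
\end{equation}
are bounded by $3a(1)$, and the mean contribution of a cascade is at least $\frac37\E[a(f(Y));Y<\infty]$. By Hoeffding's inequality, the sum is positive except with probability $e^{-\Omega(M)}$. For large $K$, we can take a union bound over all candidates and $d+1$ choices of $a$.

(a) Suppose that the picks so far are $j$ broadcasters, where $j\le\ell-2$ and $j<\min(b,d)$. Then $\theta_c=0$. By Eq.~\eqref{eq:gain}, another broadcaster gains $a(f(Y_c))$ with $a(w)=\log(1+w/(\eps+jw))$. By (Z1), a candidate gains at most $4I^c_u\,a(f(Y_c))$. So the broadcaster wins when the sum~\eqref{eq:drift} is positive.

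(b) Take $a(w)=w/(\eps+dw)$. Since $\log x\le x-1$, the score of a set $S$ with $|S|\le d$, minus the score of $d$ broadcasters, is at most
\[
\sum_{u\in S\cap U}\ \sum_{c:\,Y_c<\infty}a(f(Y_c))\,(4I^c_u-1).
\]
This is negative unless $S\cap U$ is empty.

(c) A broadcaster gains $G=(\log(f(Y)/\eps))_+$, and a candidate gains at most $I_u(G+\log4)$. The first quantity minus the second is at most $\log(1/\eps)$ in absolute value. Its mean is at least $\frac67\Prob(2\le Y\le3)\log(1/(21\eps))-\log4$, which is $\Omega(\log(1/\eps))$ for small $\eps_0$. Hoeffding's inequality applies again.
\end{proof}

\begin{theorem}\label{thm:zero}
On the two-layer network with $b\ge d$, for every $M$ and every $\eps>0$, \multitree{} with budget $d$ w.h.p.\ has accuracy $0$. The same holds for the exact maximizer of $F_\infty$, with ties broken by a fixed rule.
\end{theorem}
\begin{proof}
If $\lambda\le\lambda_0$, use Lemma~\ref{lem:small}. Otherwise $M\ge\lambda_0d_0^2\log N$, and Lemma~\ref{lem:broad} applies.
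\end{proof}

\xhdr{A matching upper bound} Apart from the picks spent on broadcasters, $F_\ell$ attains the bound of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. On the two-layer network, let $1\le\ell\le\infty$, $0<\eps\le\eps_0$, $\lambda\ge K$ and $k\le\min(2d,\ell\lambda/K)$. Then w.h.p.\ the first $k$ greedy picks for $F_\ell$ contain at least $\min(d,\,k-\min(b,\ell))$ parents.
\end{theorem}
\begin{proof}
Fix a set $S$ with $|S|<k$ that consists of parents and of between $1$ and $\ell$ broadcasters. Fix a parent $u\notin S$ and a non-parent candidate $u'$. We show that $u$ is very likely to gain more than $u'$.

Put $J=|S|+1$ and $r=\min(\ell,J)$. In a cascade with $Y<\infty$, divide all weights by $f(Y)$, and define $T$ and $\theta$ from the rescaled list. A node with time $x$ gains
\[
g(x)=\log\bigl(1+(z_Y(x)-\theta)_+/T\bigr).
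\]
Set $g=0$ if $Y=\infty$. Since $S$ contains a broadcaster, $T\ge1$ and $g\le\log5$.

\emph{The mean.} Let $\gamma=r/J$. Let $E$ be the event that $Y\in[2,3]$ and fewer than $\ell$ members of $S$ have a time in $(1-\gamma,1)$. Under $\E_0$, the expected number of such members is at most $r/32$, even given that a specified parent has time $0$. Markov's inequality and (Z2) give $\E_0[A\one_E]\gtrsim d$.

On $E$ we have $\eps/f(Y)\le1$, so $T\le4r$ and $\theta\le z_Y(1-\gamma)$. By (Z2), $z_Y(x)-\theta\ge\gamma/3$ on $(1-\gamma/2,1)$, a set of $\mu$-measure $\gamma/64$. So Eq.~\eqref{eq:compare} gives $\E g(X_{u'})\gtrsim\gamma^2/r=r/J^2$. The function $g$ is determined by $Y$ and the times in $S$, and it vanishes where $z_Y=0$. By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:mean}
\E[g(X_u)-g(X_{u'})]\ \ge\ \frac{\E g(X_{u'})}{20d}\ \gtrsim\ \frac{r}{dJ^2}.
\end{equation}

\emph{The second moment.} Let $q=\mu\{z_Y>\theta\}$. Then $z_Y-\theta\le256q$ everywhere. Indeed, if $\theta<1$, then $q\ge1/32$ and $z_Y\le4$. If $\theta\ge1$, the bound follows from the slope bound in (Z1) and the density $1/32$ of $\mu$ on $(0,1)$. Hence $\int g^2d\mu\lesssim q^3/T^2$.

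The number of members of $S$ with time $0$ stochastically dominates $1+B$, where $B$ is binomial with parameters $J-2$ and $1/32$. The sum $T$ is at least the smaller of this number and $\ell$. By Eq.~\eqref{eq:binomial}, $\E_0T^{-4}\lesssim r^{-4}$.

We also have $\E_0q^6\lesssim(r/J)^6$. If $S$ contains $s\ge2\ell$ candidates, this follows from Lemma~\ref{lem:order}, because $J\le2s$ and the other entries can only raise $\theta$. Otherwise $J\le3\ell$, and the bound is trivial. By Eq.~\eqref{eq:compare} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
\E[g(X_u)^2+g(X_{u'})^2]\ \lesssim\ r/J^3.
\end{equation}

\emph{Conclusion.} We apply Bernstein's inequality with Eqs.~\eqref{eq:mean} and~\eqref{eq:second}. The total gain of $u$ fails to exceed that of $u'$ with probability at most
\[
\exp\Bigl(-\Omega\Bigl(M\min\Bigl\{\frac{r}{d^2J},\frac{r}{dJ^2}\Bigr\}\Bigr)\Bigr)\le N^{-\Omega(\lambda r/J)}\le N^{-3}.
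\]
Here we used $J\le2d$ and $\lambda r/J\ge K$. Broadcasters are interchangeable, so there are at most $2^d\cdot2d\cdot d\cdot N\le N^2$ triples $(S,u,u')$ to consider. Hence w.h.p.\ the parent wins in all of them.

By Lemma~\ref{lem:broad}, the first pick is a broadcaster. By induction, as long as a parent is missing, each further pick up to the $k$-th has positive gain and is a parent or a broadcaster. Once $\ell$ broadcasters have been picked, $\theta\ge1$ whenever $Y<\infty$, and another broadcaster gains nothing. So at most $\min(b,\ell)$ of these picks are broadcasters.
\end{proof}

\xhdr{Accuracy versus number of cascades} Take budget $d$ and $\eps\le\eps_0$, so that the accuracy is the fraction of parents found. For $b=1$ and $\lambda$ above a constant, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the greedy algorithm for $F_\ell$ w.h.p.\ has accuracy
\[
\Theta\Bigl(\min\Bigl\{1,\ \frac{\ell M}{d^3\log N}\Bigr\}\Bigr).
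\]
Accuracy $1/2$ therefore takes $\Theta(d^3\log N/\ell)$ cascades for $\ell\le d$. By Lemma~\ref{lem:small}, larger $\ell$ gains only a constant factor. After its one broadcaster, each method picks only parents for a while, and the number of trees determines how long this lasts. This agrees with the precision--recall curves of \citet{multitree}.

The following accuracies, each valid w.h.p., also follow from the three theorems. In the middle column, $\ell$ is a sufficiently large constant times $\sqrt d$.
\begin{center}
\begin{tabular}{llccc}
\hline
Broadcasters & Cascades & \netinf{} & $F_\ell$ & \multitree{}\\
\hline
$b=1$ & $d^{5/2}\log N$ & $O(d^{-1/2})$ & $1-1/d$ & $1-1/d$\\
$b\ge d$ & $d^{5/2}\log N$ & $O(d^{-1/2})$ & $1-O(d^{-1/2})$ & $0$\\
$b\ge d$ & $\ge Kd^3\log N$ & $1-1/d$ & $1-O(d^{-1/2})$ & $0$\\
\hline
\end{tabular}
\end{center}

\section{Accuracy on random networks}\label{sec:er}

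We now show that the sum over all trees can fail on a network with no planted structure. Here the algorithm chooses among all ordered pairs of nodes.

\xhdr{Setup} Let $G^*$ be an Erd\H{o}s--R\'enyi graph on $N$ nodes with edge probability $d/N$, with each edge present in both directions. Each cascade starts at a uniformly random node, and delays are exponential. We fix $\beta\in(0,1]$, then fix $d$ large in terms of $\beta$, and let $N\to\infty$. Implied constants may depend on $\beta$, but not on $d$. We ignore the rounding of multiples of $N$. Put
\[
d'=\beta d,\quad x_0=e^{-10\sqrt d},\quad x_1=e^{-3\sqrt d},\quad D=\lceil e^{7\sqrt d}\rceil,\quad\eta=\frac{50}{\beta\sqrt d}.
\]
The \emph{hubs} are the nodes of degree $D$. Their set $H$ has size $(p+o(1))N$, in expectation and w.h.p., where $p=e^{-d}d^D/D!>0$.

These networks are not hard to infer. For $\beta=1$, the result of \citet{abrahao} quoted above recovers the giant component from $\mathrm{polylog}\,N$ cascades, since the maximum degree is $O(\log N)$ w.h.p.

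\xhdr{Early nodes crowd out the others} Our first lemma is deterministic. If many nodes almost always come shortly before $v$, then most nodes selected for $v$ must almost always come before it.

\begin{lemma}\label{lem:early}
Let $f$ be exponential and $\eps\le1$. Consider only the cascades that infect a given node $v$, and assume there is at least one. Let $\pi_u$ be the fraction of them in which $t_u<t_v$. Let $H'$ be a set of at least $2s$ other nodes, such that $0<t^c_v-t^c_h\le\eta$ for all but a fraction $\rho$ of the pairs $(c,h)$ with $h\in H'$. If $|S|=s$ and $F^v_\infty(S)$ is at least the score of the first $s$ greedy picks, then
\[
\sum_{u\in S}(1-\pi_u)\le\eta s+2\rho s(s+1)\log(1+1/\eps).
\]
\end{lemma}
\begin{proof}
Let $\phi_j$ be the average of $\log T_c$ after $j$ greedy picks, and let $\xi=2\rho\log(1+1/\eps)$. For $j<s$, at least half of $H'$ is unpicked. So some unpicked $h$ violates the timing condition in at most a fraction $2\rho$ of the cascades. Adding $h$ raises $T_c$ by at least $e^{-\eta}$ in all other cascades. Since $T_c\ge\eps$, it follows that $\phi_{j+1}$ is at least the average of $\log(T_c+e^{-\eta})$, minus $\xi$. The function $x\mapsto\log(e^x+e^{-\eta})$ is convex, so
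\[
\phi_{j+1}\ge\log(e^{\phi_j}+e^{-\eta})-\xi.
\]
By induction from $\phi_0=\log\eps$,
\[
e^{\phi_s}\ge(\eps+se^{-\eta})e^{-s\xi}\ge\eps+s-\eta s-s(s+1)\xi.
\]
On the other hand, $f(t_v-t_u)\le\one[t_u<t_v]$. By concavity of the logarithm, the average of $\log T_c(S)$ is at most $\log(\eps+\sum_{u\in S}\pi_u)$. By assumption, it is at least $\phi_s$.
\end{proof}

\xhdr{Speed of a cascade} An edge can only be used by the endpoint that is infected first. So in each cascade we may give each undirected edge one coin and one delay. The edges whose coin succeeds are \emph{open}, and they form an Erd\H{o}s--R\'enyi graph with edge probability $d'/N$. Let $\Delta_i$ be the time during which exactly $i$ nodes are infected.

\begin{lemma}\label{lem:speed}
Consider one cascade, with at most two specified nodes deleted. W.h.p., either it infects fewer than $x_0N$ nodes, or
\[
\sum_{i=x_0N}^{(1-x_0)N}\Delta_i\le\eta,\qquad
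\sum_{i=x_0N}^{N/2}i\Delta_i\le\frac{3N}{d'},\qquad
\sum_{i=x_1N/2}^{x_1N-1}\Delta_i\ge\frac{x_1}{4d'}.
\]
\end{lemma}
\begin{proof}
Let $N'$ be the number of remaining nodes. Consider a cut whose smaller side has $i\ge x_0N/2$ nodes. By a Chernoff bound, it has fewer than $d'i(N'-i)/(2N)$ open edges with probability at most $e^{-d'i/24}$. There are at most $(2e/x_0)^i$ such cuts. For large $d$, w.h.p.\ none of them is this small. Also, w.h.p.\ there are at most $d'N$ open edges in all.

Given the open graph, $\Delta_i$ equals $E_i$ divided by the number of open edges leaving the infected set, where the $E_i$ are independent standard exponentials. Substitute the two bounds on this number and apply Chebyshev's inequality. Up to factors $1+o(1)$, the first sum is at most $(4/d')\log(1/x_0)=0.8\eta$, the second is at most $2N/d'$, and the third is at least $x_1/(2d')$.
\end{proof}

\xhdr{Hubs act as broadcasters} Call a triple $(c,v,h)$ with $h\in H$ \emph{bad} if $v$ is infected in cascade $c$ and $t^c_v-t^c_h\notin(0,\eta]$.

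\begin{lemma}\label{lem:hubs}
The expected number of bad triples is at most $(5x_1+o(1))\,pMN^2$.
\end{lemma}
\begin{proof}
Fix a cascade and rank its infected nodes by time. Condition on a node $h$ having degree $D$. It is the source with probability $o(1)$. Otherwise, until $h$ is infected, the cascade agrees with the one in which $h$ is deleted. The neighbors of $h$ are a uniform $D$-set, independent of that cascade.

For $h$ to have rank at most $x_0N$, one of its neighbors must be among the first $x_0N$ nodes. This has probability at most $Dx_0+o(1)\le2x_1+o(1)$.

Suppose instead that $x_1N$ nodes are infected before $h$. By Lemma~\ref{lem:speed}, up to an event of probability $o(1)$, none of the first $x_1N/2$ nodes transmitted to $h$ within time $x_1/(4d')$. A random neighbor is among these nodes and transmits this quickly with probability at least $x_1^2/(16d)$. So this case has probability at most $\exp(-Dx_1^2/(16d))+o(1)\le x_1+o(1)$.

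Outside these two cases, and outside an event of probability $o(1)$, Lemma~\ref{lem:speed} gives $0<t_v-t_h\le\eta$ for every $v$ with rank in $(x_1N,(1-x_0)N]$. At most $2x_1N$ infected nodes have other ranks.
\end{proof}

\xhdr{True parents often come late} Let $\kappa=\frac14(1-e^{-1/4})e^{-5}$. Call an edge $(u,v)$ of $G^*$ \emph{reversible} if $t_v<t_u$ in at least $\kappa M$ cascades.

\begin{lemma}\label{lem:reverse}
If $M\ge d$, a given edge of $G^*$ is reversible with probability $1-O(d^{-1/2})-o(1)$.
\end{lemma}
\begin{proof}
Condition on the edge $(u,v)$ being present, and consider one cascade. W.h.p.\ its source is neither $u$ nor $v$. Let $t'_x$ be the infection times when $u$ and $v$ are deleted. For large $d$, the giant component of the open graph w.h.p.\ misses at most $N/d$ nodes \citep{er}. So with probability $1-1/d-o(1)$, the times $t'$ satisfy the three bounds of Lemma~\ref{lem:speed}. Fix such times. Let $\tau$ be $1/d'$ plus the time at which $N/2$ nodes are infected. For $w\in\{u,v\}$, let
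\[
\Lambda_w=\sum_x(\tau-t'_x)_+,
\]
where $x$ ranges over the open neighbors of $w$ other than $u$ and $v$. Each remaining node is such a neighbor independently with probability $d'/N$.

With probability $1-O(1/d)$, the node $v$ has at least $d'/4$ open neighbors among the first $N/2$ nodes. Then $\Lambda_v\ge1/4$.

With probability at least $1-d'x_0$, the node $u$ has no open neighbor among the first $x_0N$ nodes. The contribution of the later nodes to $\Lambda_u$ has mean at most
\[
\frac{d'}{N}\Bigl(\sum_{i=x_0N}^{N/2}i\Delta_i+\frac{N}{d'}\Bigr)\le4.
\]
Each term is at most $\eta+1/d'$, so the variance is $O(d^{-1/2})$. Hence the event $\Gamma=\{\Lambda_v\ge1/4,\ \Lambda_u\le5\}$ has probability $1-O(d^{-1/2})-o(1)$.

Now condition on the graph, the coins and the times $t'$. A transmission sent at one of the times $t'_x$ reaches $w$ by time $\tau$ with probability $1-e^{-\Lambda_w}$, independently for $w=u$ and $w=v$. If this happens for $v$ and not for $u$, then $t_v<t_u$. On $\Gamma$, this has probability at least $4\kappa$.

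By Markov's inequality, $\Prob(\Gamma\mid G^*)\ge1/2$ except with probability $O(d^{-1/2})+o(1)$. For such graphs, the cascades have $t_v<t_u$ independently, each with probability at least $2\kappa$. By Chebyshev's inequality, the edge is then reversible except with probability $O(1/M)$.
\end{proof}

\begin{theorem}\label{thm:er}
For every $\beta\in(0,1]$ there are constants $d_1$ and $K$ with the following property. Fix $d\ge d_1$. Observe any number $M=M(N)\ge d$ of cascades, with uniform sources and exponential delays, on the Erd\H{o}s--R\'enyi network of mean degree $d$. Let $\mathrm{acc}$ be the largest accuracy of a greedy output or an exact maximizer of $F_\infty$, over all budgets $k$ and all $\eps\in[\exp(-e^{\sqrt d}),1]$. Then
\[
\limsup_{N\to\infty}\E[\mathrm{acc}]\le K/\sqrt d.
\]
\end{theorem}
\begin{proof}
We may assume that $|G^*|=(d+o(1))N$ and $|H|\ge pN/2$, since both hold w.h.p. Let $\hat G$ be any of the outputs in question. If $|\hat G|>d^{3/2}N$, its accuracy is at most $3/\sqrt d$. So assume $|\hat G|\le d^{3/2}N$. We divide the true edges of $\hat G$ into three groups.

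The first group consists of the edges that are not reversible. By Lemma~\ref{lem:reverse}, the expected number of such edges in all of $G^*$ is $O(\sqrt d\,N)$.

Call $v$ \emph{exceptional} if it is the middle entry of more than $e^{-2\sqrt d}M|H|$ bad triples, or has more than $d^3$ parents in $\hat G$. The number $R$ of nodes of the first kind does not depend on $\hat G$, and Lemma~\ref{lem:hubs} gives $\E R=O(e^{-\sqrt d}N)$. There are at most $d^{-3/2}N$ nodes of the second kind. The second group consists of the true edges into exceptional nodes. By the Cauchy--Schwarz inequality, its size is at most
\[
\Bigl((R+d^{-3/2}N)\sum_v\deg(v)^2\Bigr)^{1/2}.
\]
This bound does not depend on $\hat G$, and its expectation is $O(d^{1/4}N)$.

The third group consists of the reversible edges into the other nodes. Let $v$ receive such an edge, and let it have $s\le d^3$ parents in $\hat G$. Then $v$ is infected in at least $\kappa M$ cascades. Its parent set is either the greedy set of size $s$ or an optimal set of that size. So Lemma~\ref{lem:early} applies, with $H'=H\setminus\{v\}$ and $\rho\le2e^{-2\sqrt d}/\kappa$. The last term in its bound is $O(d^6e^{-\sqrt d})$, which is at most $1$ for large $d$. Each reversible edge $(u,v)$ has $1-\pi_u\ge\kappa$, so $v$ receives at most $(\eta s+1)/\kappa$ of them. The third group therefore has at most $(\eta|\hat G|+N)/\kappa$ edges.

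After division by $(|\hat G|+|G^*|)/2$, each group is bounded by a quantity that does not depend on $\hat G$ and has expectation $O(d^{-1/2})$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the number of trees in the objective is a statistical parameter with both a benefit and a cost. On our two-layer network, keeping $\ell\le d$ trees divides the number of cascades that greedy selection needs by $\Theta(\ell)$, and no other score of $\ell$ trees does better. The cost is that up to $\ell$ edges go to nodes that are merely early. With all trees, these nodes can take the whole budget. On sparse Erd\H{o}s--R\'enyi networks of large mean degree, the presence of hubs is enough to keep the accuracy low.

Theorem~\ref{thm:er} allows a very small $\eps$, but not one that tends to zero with $N$. In particular, it does not cover the assumption of \citet{multitree} that $\eps$ lies below every pairwise likelihood. The results of Section~\ref{sec:two} have no lower limit on $\eps$. We leave open the accuracy of \multitree{} on random networks when $\eps$ shrinks with $N$, and whether an intermediate $\ell$ recovers those networks.

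\end{document}
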